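# A short proof of the recovery bound for compressed labeling

Claude

*Autonomous unpublished manuscript*

**Abstract** Compressed labeling (CL) recovers a label vector from the signs of its Gaussian random projections by Kullback-Leibler (KL) divergence tests. Zhou, Tao and Wu (2012) bound each of the two failure probabilities of such a test by an expression $\frac12e^{-2m\Delta^2}$, where $m$ is the number of projections and $\Delta$ is a margin. Their proof uses a long analysis of the threshold, a numerical plot and Hoeffding's inequality. This paper obtains the same exponents, for all parameters, from two algebraic identities and one integral. The printed theorem needs a correction, because the factor $\frac12$ is false in both bounds. Our proof replaces the two halves by two explicit weights whose sum is at most one. A short supplement proves each printed bound, with its factor $\frac12$, whenever that bound is at most $1/15$. We also prove the claimed exponential decay in the cardinality of the labelset, and repair the accompanying monotonicity statement.

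**Keywords** Multi-label prediction · Random projection · KL divergence · Recovery bound · Change of measure

## 1 Introduction

Multi-label tasks such as image annotation may involve hundreds of labels, so it is attractive to learn a short code for the label vector. In CL (Zhou et al. 2012), the code of a nonzero $y\in\{0,1\}^k$ is $z=\operatorname{sign}(yA)$, where $A\in\mathbb R^{k\times m}$ has independent standard Gaussian entries. The decoder tests whether a given nonzero labelset $b\in\{0,1\}^k$, with $\operatorname{card}(b)\le\operatorname{card}(y)$, is contained in $y$ or disjoint from it.

Let $J$ be the number of coordinates in which $z$ and $\operatorname{sign}(bA)$ differ, and put

$$\rho=\frac{\operatorname{card}(b)}{\operatorname{card}(y)},\qquad \gamma=\frac1\pi\arccos\sqrt\rho\in[0,\tfrac12),\qquad D(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$

Logarithms are natural, and the usual conventions apply at $0$ and $1$. The test can fail in two ways.

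1. Type I: $b\cap y=\emptyset$, but $D(\gamma\|J/m)<D(\frac12\|J/m)$.
2. Type II: $b\subseteq y$, but $D(\gamma\|J/m)>D(\frac12\|J/m)$.

Write $\varepsilon_1,\varepsilon_2$ for the respective probabilities, and define

$$\delta=\left[\frac1{4\gamma(1-\gamma)}\right]^{\frac1{1-2\gamma}}\frac{\gamma}{1-\gamma},\qquad t=\frac{\delta}{1+\delta},\qquad \Delta_1=\frac12-t,\qquad \Delta_2=t-\gamma. \tag{1}$$

At $\gamma=0$ we use the limit $\delta=\frac14$. The main result of Zhou et al., their Theorem 4, asserts that

$$\varepsilon_i\le\tfrac12\exp(-2m\Delta_i^2),\qquad i=1,2. \tag{2}$$

Their Theorem 5 adds that these bounds decrease exponentially as $m$ or $\operatorname{card}(b)$ grows.

### 1.1 Three problems

**The problem of the threshold** The argument needs $\gamma<t<\frac12$. Zhou et al. obtain the upper inequality by differentiating (1) and applying l'Hôpital's rule. They read the lower inequality from a plot.

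**The problem of the constant** They attribute the factor $\frac12$ to Hoeffding's inequality, which does not supply it. Section 5 gives counterexamples to both inequalities in (2), so the theorem cannot be proved exactly as printed.

**The problem of monotonicity** The same plot is used to conclude that $\Delta_2$ decreases in $\gamma$. This is false near $\gamma=0$.

### 1.2 Previous works

The relevant work falls into three groups.

**Random projection signs** The probability that a random hyperplane separates two vectors is classical; see Goemans and Williamson (1995, Lemma 3.2). Zhou et al. (2012) use it to reduce the failures to binomial tails. We keep this reduction, including their expansion (31) of the difference of the divergences, and reprove it. Theirs is the only earlier argument for the CL bound that we know.

**Change of measure** The exponential tail bounds are due to Chernoff (1952) and Hoeffding (1963). Moving the mean of a distribution to the threshold is Cramér's method; see Bahadur and Rao (1960), or Balsubramani (2026, Sect. 2.3) for a recent account. Comparing both errors of a test with one intermediate distribution is also an established idea (Shannon et al. 1967).

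**Binomial prefactors** Section 3.2 uses de Moivre's identity for the mean absolute deviation, whose history is given by Diaconis and Zabell (1991). Tail estimates of the resulting form are known, with a better constant at integer thresholds (Zhu et al. 2022, Theorem 2.2).

These tools are not new. Our contribution is their use to shorten and correct the analysis of CL. No result of the cited papers is assumed below.

### 1.3 The proposed proof

A test that chooses the closer hypothesis must answer correctly when the observed frequency equals one of the hypotheses. Its threshold therefore lies between them, which replaces both the differentiation and the plot. We then compare both hypotheses with the binomial law centered at that threshold. Under this law the two failure regions are disjoint, so their probabilities sum to at most one.

Section 2 locates the threshold, and Sect. 3.1 completes the main proof. Sections 3.2 and 3.3 treat the factor $\frac12$ and the dependence on cardinality. Section 4 compares the proofs, Sect. 5 gives the counterexamples, and Sect. 6 sums up.

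## 2 Recovery test on random projection signs

Write $\Pr_p$ for probability when $J\sim\operatorname{Bin}(m,p)$, and set

$$B_p(j)=\binom mjp^j(1-p)^{m-j},\qquad \ell(x)=\log\frac x{1-x},\qquad c=D(\gamma\|\tfrac12).$$

Since $u(1-u)\le\frac14$, we have Pinsker's inequality

$$D(q\|p)=\int_q^p\frac{u-q}{u(1-u)}\,du\ \ge\ 2(p-q)^2. \tag{3}$$

### 2.1 Distribution of the disagreements

**Lemma 1** *If $b\cap y=\emptyset$, then $J\sim\operatorname{Bin}(m,\frac12)$. If $b\subseteq y$, then $J\sim\operatorname{Bin}(m,\gamma)$.*

*Proof* The angle $\theta$ between $b$ and $y$ is $\pi/2$ in the first case and $\pi\gamma$ in the second. If $\theta=0$, then $b=y$ and $J=0$. Otherwise, the projection of a column of $A$ onto the plane spanned by $b$ and $y$ has a uniform direction. The signs differ on two arcs of directions, each of length $\theta$, hence with probability $\theta/\pi$. The columns are independent. □

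### 2.2 Threshold of the KL divergence test

**Lemma 2** *For $0<x<1$, the difference $D(\gamma\|x)-D(\frac12\|x)$ has the sign of $x-t$. Moreover, $\gamma<t<\frac12$.*

*Proof* Since $\ell(t)=\log\delta$, taking logarithms in (1) gives

$$(\tfrac12-\gamma)\,\ell(t)=-\log2-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)=-c. \tag{4}$$

Expanding the divergences, we obtain

$$D(\gamma\|x)-D(\tfrac12\|x)=c+(\tfrac12-\gamma)\,\ell(x)=(\tfrac12-\gamma)\bigl(\ell(x)-\ell(t)\bigr). \tag{5}$$

This has the sign of $x-t$ because $\ell$ is strictly increasing. The left side is positive at $x=\frac12$, so $t<\frac12$. If $\gamma>0$, it is negative at $x=\gamma$, so $t>\gamma$. If $\gamma=0$, then $t=\frac15>\gamma$. □

The outcome $J=m$ cannot be a type I failure, since $D(\gamma\|1)=\infty$. The outcome $J=0$ cannot be a type II failure, since $D(\frac12\|0)=\infty$. The two lemmas thus give

$$\varepsilon_1\le\Pr\nolimits_{1/2}(J<mt),\qquad \varepsilon_2\le\Pr\nolimits_\gamma(J>mt). \tag{6}$$

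We bound these full tails. The results therefore also hold if the outcomes with two infinite divergences are decided by the threshold.

## 3 Recovery bound

Define the exponents $E_1=D(t\|\frac12)$ and $E_2=D(t\|\gamma)$. When $\gamma=0$, we have $E_2=\infty$ and $\varepsilon_2=0$, so every bound on $\varepsilon_2$ below is trivial.

### 3.1 Probabilistic bounds for recovery failures

**Theorem 1** (Recovery bound) *Let $w_1=\Pr_t(J<mt)$ and $w_2=\Pr_t(J>mt)$. For every $m\ge1$ and $\gamma\in[0,\frac12)$,*

$$\varepsilon_i\le w_i\,e^{-mE_i}\le w_i\exp(-2m\Delta_i^2)\quad(i=1,2),\qquad w_1+w_2\le1.$$

*Proof* For $0<p,q<1$,

$$\log\frac{B_q(j)}{B_p(j)}=mD(q\|p)+(j-mq)\bigl(\ell(q)-\ell(p)\bigr). \tag{7}$$

Hence

$$B_p(j)\le e^{-mD(q\|p)}B_q(j)\qquad\text{whenever }(j-mq)(q-p)\ge0. \tag{8}$$

Take $q=t$. By Lemma 2, we may sum (8) over $j<mt$ with $p=\frac12$, and over $j>mt$ with $p=\gamma$. Together with (6), this gives $\varepsilon_i\le w_ie^{-mE_i}$. Inequality (3) gives $E_i\ge2\Delta_i^2$. Finally, the events defining $w_1$ and $w_2$ are disjoint. □

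This completes the main proof. Both inequalities in (2) always hold with $1$ in place of $\frac12$. Also, since $\min(w_1,w_2)\le\frac12$, at least one of them holds as printed for every $m$ and $\gamma$.

### 3.2 The factor 1/2

The two supplements use one estimate of $c$. Put $s=1-2\gamma\in(0,1]$. The series

$$c=\tfrac12\bigl[(1+s)\log(1+s)+(1-s)\log(1-s)\bigr]=\sum_{n\ge1}\frac{s^{2n}}{2n(2n-1)}$$

shows that $c/s^2$ increases from $\frac12$ to $\log2$. By (4),

$$\frac s2\ \le\ \frac cs=-\frac12\log\delta\ \le\ s\log2. \tag{9}$$

In particular, $\frac14\le\delta<1$.

**Theorem 2** (The printed constant) *For $i=1,2$,*

$$\varepsilon_i\le\frac{e^{-mE_i}}{2\Delta_i\sqrt m}.$$

*Thus the $i$th inequality in (2) holds whenever $m\Delta_i^2\ge1$, and in particular whenever its right side is at most $1/15$.*

*Proof* Let $0<p<q<1$ and $r=\lfloor mq\rfloor+1$. Summing the identity

$$(j-mu)B_u(j)=(1-u)\bigl[jB_u(j)-(j+1)B_u(j+1)\bigr],$$

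with $B_u(m+1)=0$, gives de Moivre's formula

$$M(u):=\sum_{j=r}^m(j-mu)B_u(j)=r(1-u)B_u(r).$$

Under $\Pr_q$ the variable $J-mq$ has mean zero, so Cauchy-Schwarz gives $M(q)=\frac12\mathbb E_q|J-mq|\le\frac12\sqrt{mq(1-q)}$. Applying (8) at $j=r$, we obtain

$$\Pr\nolimits_p(J>mq)\le\frac{M(p)}{m(q-p)}\le\frac{1-p}{1-q}\cdot\frac{e^{-mD(q\|p)}M(q)}{m(q-p)}\le K\,\frac{e^{-mD(q\|p)}}{2(q-p)\sqrt m},$$

where $K=(1-p)\sqrt{q/(1-q)}$.

For type II, take $(p,q)=(\gamma,t)$, so that $K=(1-\gamma)\sqrt\delta\le1$. For type I, apply the estimate to $m-J$ with $(p,q)=(\frac12,1-t)$. Then $D(q\|p)=E_1$ and $K=1/(2\sqrt\delta)\le1$. The last assertion follows from $E_i\ge2\Delta_i^2$ and $\frac1{15}<\frac12e^{-2}$. □

### 3.3 Dependence on measurements and cardinality

The first part of the next theorem gives an explicit rate of exponential decay in both $m$ and $\operatorname{card}(b)$. The second shows that the stronger bounds $e^{-mE_i}$ are monotone throughout.

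**Theorem 3**

1. *Both exponents in (2) satisfy $2\Delta_i^2\ge\rho/55$. Consequently,*
$$\varepsilon_1+\varepsilon_2\le\exp\left(-\frac{m\operatorname{card}(b)}{55\operatorname{card}(y)}\right).$$
2. *The quantities $E_1$, $E_2$ and $\Delta_1$ strictly increase with $\rho\in(0,1]$. The margin $\Delta_2$ strictly increases for $\rho\le\cos^2(\pi/18)=0.969\ldots$*

*Proof* 1. We have $2\Delta_1=(1-\delta)/(1+\delta)=\tanh(c/s)$. By (9) and the concavity of $\tanh$ on $[0,\infty)$,

$$s\tanh\tfrac12\le2\Delta_1\le s\log2.$$

Since $2\Delta_2=s-2\Delta_1$, both margins are at least $0.15s$. Also $s=\frac2\pi\arcsin\sqrt\rho\ge\frac2\pi\sqrt\rho$. Hence $2\Delta_i^2\ge0.18\rho/\pi^2\ge\rho/55$. Now apply Theorem 1.

2. As $\rho$ increases, $\gamma$ decreases. It suffices to consider $0<\gamma<\frac12$, because $t$ is continuous at $\gamma=0$ and $E_2=\infty$ there. Let primes denote derivatives in $\gamma$, and put $\lambda=\ell(t)-\ell(\gamma)>0$. Differentiating (4), with $c'=\ell(\gamma)$, gives

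$$t'=\frac{t(1-t)\lambda}{\frac12-\gamma}>0. \tag{10}$$

As $t<\frac12$, both $\Delta_1$ and $E_1$ strictly decrease in $\gamma$. Next,

$$\lambda^2\le e^\lambda+e^{-\lambda}-2=\frac{(t-\gamma)^2}{t(1-t)\gamma(1-\gamma)},$$

so

$$E_2'=\lambda t'-\frac{t-\gamma}{\gamma(1-\gamma)}\le\frac{t-\gamma}{\gamma(1-\gamma)}\left(\frac{t-\gamma}{\frac12-\gamma}-1\right)<0.$$

Finally, (1) gives $\lambda=-\log(1-s^2)/s$. Thus (10) implies $t'\le-\log(1-s^2)/(2s^2)$. This expression increases with $s$, by its power series, and equals $\frac{81}{128}\log\frac{81}{17}<1$ at $s=\frac89$. Hence $\Delta_2'=t'-1<0$ for $\gamma\ge\frac1{18}$. □

## 4 Discussion

### 4.1 Relationship with the original proof

The original argument runs through equations (30)–(73) of Zhou et al. (2012). Its central step is their Lemma 3, which lists five properties of $\delta$, two of them supported only by a plot. Hoeffding's inequality is then cited for each tail.

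The proof of Theorem 1 needs only Lemma 1, the identities (5) and (7), and the integral (3). It never differentiates the threshold, involves no numerical check, and cites no concentration inequality. It also gives the larger exponents $E_i$. The derivative (10), which is equivalent to their equation (59), is used only for monotonicity.

### 4.2 Relationship with the printed statement

With its plot replaced by a proof and Hoeffding's inequality quoted correctly, the original argument would give (2) with constant $1$. Theorem 1 implies that statement for all parameters. Theorem 2 recovers the constant $\frac12$ for $m\Delta_i^2\ge1$.

For $m\Delta_i^2<1$, the printed inequality is true in some cases and false in others. There we prove it with $w_i$ in place of $\frac12$, and we do not classify the cases. As in the original theorem, all bounds concern a single test with exact signs and known $\operatorname{card}(y)$.

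## 5 Counterexamples

The first two examples use only outcomes $0<J<m$, so they do not depend on how infinite divergences are compared.

**Type I bound** Take $\operatorname{card}(b)=1$, $\operatorname{card}(y)=4$ and $m=5$. Then $\gamma=\frac13$, $\delta=\frac{729}{1024}$ and $t=\frac{729}{1753}\in(\frac25,\frac12)$. The test fails for $J\in\{1,2\}$, so

$$\varepsilon_1=\frac{15}{32}=0.46875>0.4658\ldots=\frac12\exp\left[-10\left(\frac{295}{3506}\right)^2\right].$$

**Type II bound** Take $\operatorname{card}(b)=1$, $\operatorname{card}(y)=16$ and $m=4$. Then $\gamma=0.4195\ldots$, and Lemma 2 shows that the test fails for $J\in\{2,3\}$. Hence

$$\varepsilon_2=6\gamma^2(1-\gamma)^2+4\gamma^3(1-\gamma)=0.527\ldots>\tfrac12.$$

Such examples exist for every even $m\ge4$. Indeed, as $\rho\to0$,

$$\varepsilon_2\ge\Pr\nolimits_\gamma\left(\frac m2\le J<m\right)\longrightarrow\frac12+2^{-m}\left[\frac12\binom m{m/2}-1\right]>\frac12.$$

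**Monotonicity** As $\gamma\to0$, we have $t\to\frac15$ and $\lambda\to\infty$, so (10) gives $\Delta_2'\to+\infty$. This contradicts inequality (49) of Zhou et al. For instance, let $\operatorname{card}(y)=100$. Raising $\operatorname{card}(b)$ from $99$ to $100$ lowers $\Delta_2$ from $0.2033\ldots$ to $0.2$, and so increases the printed type II bound.

## 6 Conclusion

The recovery bound of CL follows from two observations: the threshold of the test lies between the hypotheses, and both failures can be measured under the binomial law centered at that threshold. This yields the published exponents for all parameters, with prefactors that sum to at most one. The published factor $\frac12$ fails in general, but holds whenever the bound is at most $1/15$. The conclusion that more measurements and larger labelsets give exponentially better recovery guarantees remains valid.
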